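\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Tube}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title[A Sharp Convergence Radius]{A Sharp Convergence Radius for Maximum-Entropy Estimation with Feynman Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum-entropy distribution on a finite alphabet has a Taylor expansion in the prescribed moments, with coefficients given by sums over trees. We prove that if the vector of centered, orthonormal observables has length at most $M$, then this power series converges on the complex Euclidean ball of radius $1/M$. The radius is optimal in every dimension and for every possible $M$. We also determine the extremal problems and bound the relative error of every truncation.
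\end{abstract}

\maketitle

\section{Introduction}

Let $Q$ be a distribution on a finite set $\Sigma$, and let $r=(r_1,\ldots,r_k)$ be a vector of observables which are centered and orthonormal with respect to $Q$. Suppose we learn that the true expectation of $r$ is $\rho$. The maximum-entropy estimate of the true distribution is the $P$ which is closest to $Q$ in relative entropy, subject to $\ee_Pr=\rho$. Netser Zernik, Schlank and Tessler \cite{NST} expanded this estimate in powers of $\rho$, with coefficients that are sums over Feynman trees. The first order of their expansion is linear regression, and the higher orders correct it.

The expansion is shown in \cite{NST} to converge near $\rho=0$. Before applying it to data one has to know how near. One obstruction is plain, since for large $\rho$ no distribution satisfies the constraints. Put $M=\max_\sigma|r(\sigma)|$. When $|\rho|<1/M$, the regression estimate $q_\sigma(1+\rho\cdot r(\sigma))$ is positive and so the constraints are feasible, and no larger radius guarantees this. But a power series is also obstructed by complex singularities, which may be far closer to the origin than any infeasible point. We therefore ask: \emph{does the tree expansion converge on the whole ball on which feasibility is guaranteed?}

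In this paper we prove that it does, for every alphabet and any number of constraints. Moreover, the probabilities keep a positive real part throughout the complex ball $|\rho|<1/M$, which leads to an explicit relative error bound for each truncation. Complex singularities can come asymptotically close to this ball, but the radius of convergence is exactly $1/M$ only when the boundary of the feasible region touches it.

The main tool is a sharp covering theorem for maps of the form $\theta\mapsto\sum\nu_\sigma x_\sigma(e^{\theta\cdot x_\sigma}-1)$. It rests on an inequality for the function $(e^z-1)/z$ on ellipses. Estimating the trees one at a time cannot give the result: we show that the sum of their absolute values may diverge already at $|\rho|=0.39/M$.

Radii of the order $1/M$, with smaller constants, are classical. Barron and Sheu \cite[Lemma 5]{BS} solve the moment equations on a real ball of this order. For $k=1$ the expansion is essentially Cram\'er's series, for which explicit radii are derived from cumulant bounds in \cite{SS}. More recently Bobkov, Chistyakov and G\"otze \cite[Proposition 5.3]{BCG} obtained the radius $\alpha^3/32$ for a standardized variable with $\ee e^{\alpha|X|}\le2$. These one-dimensional results also allow unbounded variables, which ours do not. Jansen, Kuna and Tsagkarogiannis \cite{JKT} give general convergence criteria for tree inversion formulas, by summing absolute values. We know of no earlier determination of the optimal constant, even for $k=1$.

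The next subsection fixes the setting, and Section \ref{sec:results} states the results. In Section \ref{sec:proofs} we prove the covering theorem and deduce the results from it. The inequality on ellipses is proved in Appendix \ref{app}.

\subsection{Normalized constraint problems and their expansions}
For $w,w'\in\cc^n$ we write $w\cdot w'=\sum w_jw_j'$ and $|w|^2=\bar w\cdot w$.

\begin{defn}
A \emph{normalized KL constraint problem} \cite{NST} consists of a finite set $\Sigma$, a probability distribution $Q=\{q_\sigma\}$ with all $q_\sigma>0$, and a map $r:\Sigma\to\rr^k$, $k\ge1$, with $\ee_Qr_i=0$ and $\ee_Qr_ir_j=\delta_{ij}$. Its \emph{bound} is $M=\max_\sigma|r(\sigma)|$. Its \emph{moment polytope} $\Pi$ is the convex hull of $r(\Sigma)$.
\end{defn}

Any problem with affinely independent observables can be normalized by an affine change of $r$ and $\rho$. Note that $M^2\ge\ee_Q|r|^2=k$.

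For $\rho$ in the interior of $\Pi$, the minimizer $P=\{p_\sigma\}$ of $D_{KL}(P\|Q)$ subject to $\ee_Pr=\rho$ is the unique distribution which satisfies the constraints and has the form
\begin{equation}\label{eq:gibbs}
p_\sigma=q_\sigma\exp\Big(-1-\lambda_0-\sum_{j=1}^k\lambda_jr_j(\sigma)\Big)
\end{equation}
with real $\lambda_j$. We write $\lambda'=(1+\lambda_0,\lambda_1,\ldots,\lambda_k)$, so that $\lambda'=0$ at $\rho=0$. By \cite{NST}, the Taylor expansion of $\lambda_j$, $1\le j\le k$, is
\begin{equation}\label{eq:trees}
\lambda_j(\rho)=\sum_IL_{j,I}\,\rho^I,\qquad L_{j,I}=\sum_{\Gamma:\,I_\Gamma=I}\frac{A_\Gamma}{|\Aut(\Gamma)|}.
\end{equation}
Here $\Gamma$ ranges over rooted trees whose edges are labeled by observables, whose output edge is labeled $r_j$, and whose inner vertices have degree at least $3$. The multi-index $I_\Gamma$ counts the labels at the other leaves. Up to sign, $A_\Gamma$ is the product over the inner vertices of the joint cumulant of the incident labels. This is the formula in \emph{cumulant trees}. The formula in \emph{moment trees} uses joint moments instead, and also allows the label $r_0=1$ on inner edges. Similar formulas give the expansion of $\ee_Ps$ for a target function $s:\Sigma\to\rr$, which is called \emph{perturbed regression} in \cite{NST}.

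\begin{defn}
The \emph{radius} $\Rad$ of the problem is the largest number such that the $k$ power series $\sum_IL_{j,I}\rho^I$ converge absolutely for all $\rho\in\cc^k$ with $|\rho|<\Rad$.
\end{defn}

Thus trees with the same multi-index are added together before absolute values are taken.

\section{Results}\label{sec:results}

\subsection{The radius}

\begin{thm}\label{thm:main}
Given a normalized KL constraint problem with bound $M$, the functions $\lambda'$ and $p_\sigma$ extend holomorphically to the ball
\[U=\{\rho\in\cc^k:|\rho|<1/M\}.\]
On this ball they satisfy
\[
|\im\lambda'(\rho)|<\frac{\pi}{2\sqrt{1+M^2}},\qquad \re p_\sigma(\rho)>0\quad(\sigma\in\Sigma).
\]
In particular $\Rad\ge1/M$. The Taylor series of $\lambda'$, of $p_\sigma$ and of every target expectation converge absolutely on $U$, and at every real point of $U$ they give the solution of the constraint problem.
\end{thm}

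\begin{thm}\label{thm:sharp}
A normalized KL constraint problem has $\Rad=1/M$ if and only if $\dist(0,\partial\Pi)=1/M$. Such a problem exists for every $k\ge1$ and every $M\ge\sqrt k$.
\end{thm}

\begin{rem}\label{rem:three}
The radius is not controlled by the size of $\Pi$. Let $k=1$ and $M^2>2$. Let $r$ take each of the values $\pm M$ with probability $1/(2M^2)$, and the value $0$ otherwise. Solving a quadratic equation gives
\[
e^{-M\lambda_1}=\frac{(M^2-1)\rho+M\sqrt{1+(M^2-2)\rho^2}}{M-\rho}.
\]
Here $\Pi=[-M,M]$, but the imaginary branch points force $\Rad\le1/\sqrt{M^2-2}$. So Theorem \ref{thm:main} is asymptotically sharp for a second reason, which has nothing to do with feasibility.
\end{rem}

The convergence in Theorem \ref{thm:main} depends on cancellation between trees.

\begin{prop}\label{prop:abs}
Consider the normalized problem with $k=1$ in which $r$ takes the two values $-M$ and $1/M$. Fix $\varepsilon>2\log2-1=0.386\ldots$, and let $|\rho|=\varepsilon/M$. For all sufficiently large $M$,
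\[
\sum_\Gamma\frac{|A_\Gamma\,\rho^{I_\Gamma}|}{|\Aut(\Gamma)|}=\infty,
\]
both for the cumulant trees and for the moment trees with output $r_1$.
\end{prop}

\subsection{Truncated expansions}
For a function $f$ of $\rho$, let $f^{\le d}$ denote its Taylor polynomial of total degree $d$. In \eqref{eq:trees} this amounts to keeping the trees with $|I_\Gamma|\le d$.

\begin{thm}\label{thm:error}
Given a normalized KL constraint problem, let $\rho\in\rr^k$ satisfy $\varepsilon:=M|\rho|<1$, and let $d\ge1$. Then for every $\sigma\in\Sigma$,
\begin{align}
|p_\sigma-p_\sigma^{\le d}|&\le\frac{2\varepsilon^{d+1}}{1-\varepsilon}\min(p_\sigma,q_\sigma),\label{eq:errp}\\
|\lambda'-\lambda'^{\,\le d}|&\le\frac{\pi}{\sqrt{2(1+M^2)}}\cdot\frac{\varepsilon^{d+1}}{\sqrt{1-\varepsilon^2}}.\label{eq:errl}
\end{align}
Consequently, perturbed regression of order $d$ computes $\ee_Ps$ with error at most $2\varepsilon^{d+1}(1-\varepsilon)^{-1}\ee_Q|s|$. If $\varepsilon+2\varepsilon^{d+1}\le1$, in particular if $\varepsilon\le1/2$, then $\{p_\sigma^{\le d}\}$ is a probability distribution which satisfies the constraints exactly.
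\end{thm}

The dimension, the size of the alphabet and the smallest $q_\sigma$ enter these bounds only through $M$.

\subsection{Cram\'er's series}
Since the estimates are uniform in the alphabet, they pass to all bounded distributions.

\begin{cor}\label{cor:cramer}
Let $X$ be a random vector in $\rr^k$ with $\ee X=0$ and $|X|\le b$, whose covariance matrix has smallest eigenvalue $\varsigma^2>0$. Then the Taylor series at $0$ of the rate function
\[
\mathcal I(\rho)=\sup_{\theta\in\rr^k}\big(\theta\cdot\rho-\log\ee e^{\theta\cdot X}\big)
\]
converges absolutely for $|\rho|<\varsigma^2/b$, and its sum is $\mathcal I(\rho)$ at the real points of this ball. The radius cannot be increased for any admissible values of $k,\varsigma,b$.
\end{cor}

\subsection{Further discussion and future directions}
For $k=1$, the proof of \eqref{eq:errl} gives $|L_{1,n}|\le\frac{\pi}{\sqrt2}M^{n-1}$. The problems of Proposition \ref{prop:abs} have $|L_{1,n}|\sim M^{n-1}/n$ as $M\to\infty$. We do not know whether $|L_{1,n}|\le M^{n-1}/n$ always holds. It would also be interesting to find a grouping of the trees which makes the cancellations visible, and so to prove Theorem \ref{thm:main} combinatorially.

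\section{A Covering Theorem and Proofs of the Theorems}\label{sec:proofs}

\subsection{The covering theorem}
From now on
\[
h=\frac\pi2,\qquad \varphi(z)=\frac{e^z-1}{z}=\int_0^1e^{sz}\,ds .
\]
As $x$ ranges over the real unit ball, $\theta\cdot x$ fills a possibly degenerate ellipse. The following lemma, proved in Appendix \ref{app}, separates the image of this ellipse under $\varphi$ from the origin.

\begin{lem}\label{lem:ellipse}
Let $\theta=t+iv$, where $t,v\in\rr^n$ and $|v|=h$. There is $\Omega\in\cc$ with $|\Omega|=|\theta|$ such that
\[
\re\big(\Omega\,\varphi(\theta\cdot x)\big)\ge1\qquad\text{for all }x\in\rr^n,\ |x|\le1.
\]
The inequality is strict unless $x=\pm v/h$.
\end{lem}

\begin{thm}\label{thm:cover}
Let $x_\sigma\in\rr^n$ and $\nu_\sigma>0$ be finitely many vectors and weights with $|x_\sigma|\le1$ and $\sum\nu_\sigma x_\sigma x_\sigma^T=\mathrm{Id}$. Put
\[
F(\theta)=\sum_\sigma\nu_\sigma x_\sigma\big(e^{\theta\cdot x_\sigma}-1\big),\qquad \Tube=\{\theta\in\cc^n:|\im\theta|<h\}.
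\]
\begin{enumerate}
\item $F$ maps $\Tube$ biholomorphically onto an open set which contains the open unit ball of $\cc^n$.
\item Suppose that the $x_\sigma$ lie in an open half-space bounded by a hyperplane through $0$. If $|\eta|=1$ and $\eta\notin F(\Tube)$, then $\eta$ is real and $\eta\cdot x_\sigma\le0$ for all $\sigma$.
\end{enumerate}
\end{thm}

Injectivity will follow from the Noshiro--Warschawski argument. The size of the image is estimated through $\bar\theta\cdot F(\theta)$, a device familiar from the study of Bloch radii by numerical ranges \cite{HRS}.

\begin{proof}
For $\theta\in\Tube$ and $w\ne0$ we have
\[
\re\big(\bar w\cdot F'(\theta)w\big)=\sum\nu_\sigma|w\cdot x_\sigma|^2\re e^{\theta\cdot x_\sigma}>0 .
\]
So $F'$ is invertible. Integrating along segments in the convex set $\Tube$ shows that $F$ is injective there.

Let $\eta$ be a boundary point of the open set $F(\Tube)$. We claim that $|\eta|\ge1$. Write $\eta=\lim F(\theta_j)$ with $\theta_j=t_j+iv_j\in\Tube$. The sequence has no limit point in $\Tube$, so after passing to a subsequence we are in one of two cases.

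\emph{Case 1: $\theta_j\to\theta=t+iv$ with $|v|=h$.} Then $\eta=F(\theta)$. With $z_\sigma=\theta\cdot x_\sigma$ we have
\[
\bar\theta\cdot\eta=\sum\nu_\sigma|z_\sigma|^2\varphi(z_\sigma),\qquad\sum\nu_\sigma|z_\sigma|^2=|\theta|^2 .
\]
Lemma \ref{lem:ellipse} gives $|\theta|^2|\eta|\ge\re(\Omega\,\bar\theta\cdot\eta)\ge|\theta|^2$, as claimed.

Under the hypothesis of (2), equality is impossible in this case. Indeed, it would force each $\sigma$ to satisfy $z_\sigma=0$ or $x_\sigma=\pm v/h$. Only one of the two signs can occur; call the corresponding vector $x_*$. Its total weight is $\sum\nu_\sigma(v\cdot x_\sigma)^2/h^2=1$, so $\eta=(e^{\theta\cdot x_*}-1)x_*$. Since $e^{\theta\cdot x_*}$ is purely imaginary and nonzero, $|\eta|>1$.

\emph{Case 2: $|t_j|\to\infty$ and $\xi_j:=t_j/|t_j|\to\xi$.} Write $\theta_j\cdot x_\sigma=a_{j\sigma}+ib_{j\sigma}$, where $|b_{j\sigma}|<h$. The following two sequences are bounded:
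\begin{align}
v_j\cdot\im F(\theta_j)&=\sum\nu_\sigma e^{a_{j\sigma}}b_{j\sigma}\sin b_{j\sigma},\notag\\
\xi_j\cdot\re F(\theta_j)&=\sum\nu_\sigma(\xi_j\cdot x_\sigma)e^{a_{j\sigma}}\cos b_{j\sigma}-\sum\nu_\sigma\,\xi_j\cdot x_\sigma.\label{eq:infty}
\end{align}
The terms in the first line are nonnegative. Also $(\xi_j\cdot x_\sigma)e^{a_{j\sigma}}\cos b_{j\sigma}\ge-1/|t_j|$, because $ae^a\ge-1$. Hence every term in both lines is bounded.

If $\xi\cdot x_\sigma>0$, then $a_{j\sigma}\to\infty$ while $e^{a_{j\sigma}}(\cos b_{j\sigma}+b_{j\sigma}\sin b_{j\sigma})$ stays bounded. This is absurd, since $\cos b+b\sin b\ge1$ on $[-h,h]$. So $\xi\cdot x_\sigma\le0$ for all $\sigma$, and \eqref{eq:infty} gives
\[
\xi\cdot\re\eta\ge\sum\nu_\sigma|\xi\cdot x_\sigma|\ge\sum\nu_\sigma(\xi\cdot x_\sigma)^2=1.
\]
Thus $|\eta|\ge1$, and equality implies $\eta=\xi$.

The open unit ball is connected, contains $F(0)=0$, and misses the boundary of $F(\Tube)$. This proves (1). A unit vector outside $F(\Tube)$ is therefore a boundary point, and (2) follows from the two discussions of equality.
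\end{proof}

\subsection{Proofs of the main theorems}

\subsubsection{Proofs of the radius theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $N=\sqrt{1+M^2}$, and apply Theorem \ref{thm:cover} in dimension $k+1$ to
\[
x_\sigma=\frac{(1,r(\sigma))}{N},\qquad\nu_\sigma=N^2q_\sigma.
\]
Its hypotheses hold because the problem is normalized, and
\[
F(\theta)=N\Big(\sum_\sigma q_\sigma e^{\theta\cdot x_\sigma}(1,r(\sigma))-(1,0)\Big).
\]
Solving $F(\theta)=N(0,\rho)$ would only give the radius $1/N$. We gain the difference by allowing the total mass to change. Let $c=M^2/N^2$ and
\[
\eta(\rho)=N(c-1,c\rho)=\frac{(-1,M^2\rho)}{N},\qquad\text{so that}\quad|\eta(\rho)|^2=\frac{1+M^4|\rho|^2}{1+M^2}.
\]
For $\rho\in U$ we have $|\eta(\rho)|<1$. Hence $\theta(\rho)=F^{-1}(\eta(\rho))\in\Tube$ is holomorphic on $U$. Define
\begin{equation}\label{eq:solution}
\lambda'(\rho)=-\frac{\theta(\rho)}N+(\log c,0,\ldots,0),\qquad p_\sigma(\rho)=\frac{q_\sigma}{c}\,e^{\theta(\rho)\cdot x_\sigma}.
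\end{equation}
These functions satisfy \eqref{eq:gibbs} and
\begin{equation}\label{eq:constraints}
\sum_\sigma p_\sigma(\rho)\,(1,r(\sigma))=(1,\rho).
\end{equation}
The two asserted inequalities follow from $|\im\theta|<h$ and $|x_\sigma|\le1$.

If $\rho$ is real then so is $\theta(\rho)$, since $F$ is injective on $\Tube$ and commutes with conjugation. So \eqref{eq:solution} is the solution of the constraint problem. Finally, $U$ is a union of polydiscs centered at $0$, so the Taylor series of a holomorphic function on $U$ converges to it absolutely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The identity $\sum q_\sigma(r(\sigma)-\rho)\exp(-\sum_{j\ge1}\lambda_j(\rho)r_j(\sigma))=0$ persists on the ball $|\rho|<\Rad$. At real points it exhibits $\rho$ as an element of $\Pi$. Therefore
\begin{equation}\label{eq:sandwich}
1/M\le\Rad\le\dist(0,\partial\Pi),
\end{equation}
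which proves one implication.

Conversely, suppose $\Rad=1/M$. If $\eta(\rho)$ belonged to the open set $F(\Tube)$ for every $\rho\in\partial U$, then by compactness \eqref{eq:solution} would be holomorphic on a larger ball. So $\eta(\rho)\notin F(\Tube)$ for some $\rho$ with $|\rho|=1/M$. The $x_\sigma$ have positive first coordinate, so Theorem \ref{thm:cover}(2) applies. It shows that $\rho$ is real, and that
\[\rho\cdot r(\sigma)\le M^{-2}=\rho\cdot\rho\quad\text{for all }\sigma.\]
Hence $\rho$ is not interior to $\Pi$, and $\dist(0,\partial\Pi)=1/M$.

For the examples, let $e_1,\ldots,e_k$ be the standard basis, and let $r=-Me_1$ with probability $1/(1+M^2)$. If $k=1$, put the remaining mass at $e_1/M$. If $k\ge2$, divide it equally among the points
\[
\frac{e_1}M\pm\sqrt{(k-1)(1+M^{-2})}\;e_j,\qquad2\le j\le k.
\]
This problem is normalized. The last points have squared length $k-1+k/M^2$, which is at most $M^2$ because $(M^2-k)(M^2+1)\ge0$. So the bound is $M$. Since $\Pi\subset\{\rho_1\le1/M\}$, equality holds throughout \eqref{eq:sandwich}.
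\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:abs}]
It suffices to consider trees in which all labels are $r_1$. Let $c_dM^{d-2}$ be the absolute value of the $d$-th moment or cumulant, according to the kind of tree. We have $\ee_Qr^d=((-M)^d+M^{2-d})/(1+M^2)$, and the $d$-th cumulant differs from this by $O(M^{d-4})$. So $c_d\to1$ as $M\to\infty$, for each $d\ge3$.

Suppose that the sum over these trees is finite, and denote it by $Y/M$. Splitting each tree at its root gives
\[
Y=\varepsilon+\sum_{d\ge3}\frac{c_dY^{d-1}}{(d-1)!}.
\]
Hence $\varepsilon\le\sup_{Y\ge0}\big(Y-\sum_{d=3}^Dc_dY^{d-1}/(d-1)!\big)$ for every $D\ge3$. If this happens for arbitrarily large $M$, we may let $M\to\infty$ and then $D\to\infty$. We obtain $\varepsilon\le\max_{Y\ge0}(2Y+1-e^Y)=2\log2-1$, a contradiction.
\end{proof}

\subsubsection{Proofs of the error bounds and of the corollary}

\begin{proof}[Proof of Theorem \ref{thm:error}]
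We may assume $\rho\neq0$. By Theorem \ref{thm:main}, $f(z)=p_\sigma(z\rho/\varepsilon)/q_\sigma$ is holomorphic with positive real part on the unit disc, and $f(0)=1$. By Herglotz's theorem there is a probability measure $\mu$ on the unit circle with $f(z)=\int\frac{1+z\zeta}{1-z\zeta}\,d\mu(\zeta)$. Since $f(\varepsilon)$ is real,
\[
\frac{p_\sigma}{q_\sigma}=\int\frac{1-\varepsilon^2}{|1-\varepsilon\zeta|^2}\,d\mu,\qquad
\frac{p_\sigma-p_\sigma^{\le d}}{q_\sigma}=2\int\frac{(\varepsilon\zeta)^{d+1}}{1-\varepsilon\zeta}\,d\mu .
\]
Now \eqref{eq:errp} follows from
\[
\frac{1-\varepsilon}{|1-\varepsilon\zeta|}\le\min\Big(1,\frac{1-\varepsilon^2}{|1-\varepsilon\zeta|^2}\Big).
\]
Summing \eqref{eq:errp} against $|s|$ gives the bound for $\ee_Ps$. When $\varepsilon+2\varepsilon^{d+1}\le1$, \eqref{eq:errp} shows that $p_\sigma^{\le d}\ge0$. Truncating \eqref{eq:constraints} gives the total mass and the constraints.

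Next write $\lambda'(z\rho/\varepsilon)=\sum_{n\ge1}g_nz^n$. The mean of $|\im\lambda'|^2$ over the circle $|z|=t<1$ is $\frac12\sum|g_n|^2t^{2n}$. So $\sum|g_n|^2\le\pi^2/(2(1+M^2))$ by Theorem \ref{thm:main}, and \eqref{eq:errl} follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cramer}]
Let $C$ be the covariance matrix, $Y=C^{-1/2}X$ and $M=b/\varsigma$. Then $|Y|\le M$. The map $\rho\mapsto C^{-1/2}\rho$ sends the ball of radius $\varsigma^2/b$ into $U$, so it suffices to extend the rate function of $Y$ holomorphically to $U$.

By Carath\'eodory's theorem, for each $d\ge2$ there is a finitely supported distribution in the ball $|y|\le M$ with the same moments as $Y$ up to order $d$. It is a normalized problem with bound at most $M$. Let $G_d=-(\lambda_1,\ldots,\lambda_k)$ be its solution. By Theorem \ref{thm:main}, $G_d$ is holomorphic on $U$, with $G_d(0)=0$ and $|\im G_d|<h$. So a subsequence converges locally uniformly to a holomorphic map $G$.

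The Taylor coefficients of $G_d$ of order less than $d$ depend only on the moments of order at most $d$. Hence near $0$ the map $G$ is the inverse of $\theta\mapsto\nabla\log\ee e^{\theta\cdot Y}$. It follows that $\ee(Y-\rho)e^{G(\rho)\cdot Y}=0$ on all of $U$. At real points $G$ is real, so $G(\rho)$ attains the supremum defining the rate function, and is its gradient. The form $G\cdot d\rho$ is closed near $0$, hence on $U$, and its primitive vanishing at $0$ is the required extension.

For optimality, note that $b/\varsigma\ge\sqrt k$ always holds. Take $X=\varsigma r$, with $r$ from Theorem \ref{thm:sharp} and $M=b/\varsigma$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:ellipse}}\label{app}

We compare the point $\theta\cdot x=a+ib$ with the point $a+ih$ above it, where everything can be computed in terms of the odd function
\[
B(s)=h\tanh s-s\sech s.
\]
Put $m(s)=B(s)/s$ and $m(0)=h-1$. We will use the numerical facts $(h-1)^2<1/3$ and $h(h-1)<1$.

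\begin{lem}\label{lem:B}
On $[0,\infty)$ the function $B$ is increasing, $0\le B<h$, the function $m$ is nonincreasing, and
\[(h-1)\sech s\le B'\le m\le h-1.\]
Moreover, for $s>0$,
\begin{equation}\label{eq:half}
\frac{(h+B)(m-B')}{2s}+mB'\le\frac12 .
\end{equation}
\end{lem}

\begin{proof}
Write $T=\tanh s$ and $S=\sech s$. We have $B'=S(hS+sT-1)$ and $1-S=T\tanh(s/2)\le sT/2$. Since $h<2$, this gives $B'\ge(h-1)S$. Next,
\[
-B''\cosh^3s=\pi\sinh s-\sinh2s+\tfrac s2(\cosh2s-3).
\]
On the right, the coefficient of $s$ is $\pi-3$, and that of $s^n/n!$ for odd $n\ge3$ is $\pi+(n-4)2^{n-2}$. All of these are positive, so $B$ is concave on $[0,\infty)$. The first assertions follow.

The left side of \eqref{eq:half} equals $\frac{h(m-B')}{2s}+\frac{m(m+B')}2$. It does not decrease if $m$ is replaced by $h-1$. The resulting expression is affine in $B'$, so it is enough to check $B'=h-1$ and $B'=(h-1)S$. The first choice gives $(h-1)^2<1/3$. The second gives
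\[
\frac{h(h-1)(1-S)}{2s}+\frac{(h-1)^2(1+S)}2\le\frac T4+\frac{1+S}6\le\frac16+\frac{\sqrt{13}}{12}<\frac12,
\]
where we used $T^2+S^2=1$.
\end{proof}

For $a\in\rr$ and $0\le b\le h$, the integral formula for $\varphi$ allows us to write
\[
\varphi(a+ib)=\frac{e^{i\vartheta}}\ell,\qquad \ell>0,\quad0\le\vartheta<\frac\pi2 .
\]
Let $\ell_1,\vartheta_1$ be the values of $\ell,\vartheta$ at $a+ih$. Put $\delta=e^a\ell_1$ and $y=b/h$. Since $\varphi(a+ih)=(ie^a-1)/(a+ih)$, a direct computation gives
\begin{equation}\label{eq:top}
\ell_1^2+\delta^2=a^2+h^2,\qquad\ell_1\sin\vartheta_1=\frac{h-B(a)}2,\qquad\delta\cos\vartheta_1=\frac{h+B(a)}2 .
\end{equation}

\begin{lem}\label{lem:vertical}
With this notation:
\begin{enumerate}
\item $\vartheta_1-\pi/4$ has the sign of $a$.
\item $\ell\le\ell_1$, with strict inequality if $b<h$.
\item $\tan\vartheta\le y\tan\vartheta_1$.
\item If $a=-c<0$, then $\ell\sin\vartheta=yu$ for some $u$ with $B(c)\le u\le\frac12(h+B(c))$.
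\end{enumerate}
\end{lem}

\begin{proof}
Parts (1) and (2) follow from
\begin{align*}
\im\big(e^{-i\pi/4}\varphi(a+ih)\big)&=\int_0^1e^{sa}\sin\big(h(s-\tfrac12)\big)\,ds,\\
|\varphi(a+ib)|^2&=\int_0^1\!\!\int_0^1e^{(s+s')a}\cos\big((s-s')b\big)\,ds\,ds'.
\end{align*}
Parts (3) and (4) are trivial for $b=0$, so let $b>0$.

Put $G(s)=\int_0^{1-s}e^{s'a}ds'$. Integration by parts gives
\[
\frac{\tan\vartheta}b=\frac{\int_0^1G(s)e^{sa}\cos sb\,ds}{\int_0^1e^{sa}\cos sb\,ds}.
\]
Both $G(s)$ and $\cos(sh)/\cos(sb)$ are nonincreasing in $s$. By Chebyshev's integral inequality, this weighted mean of $G$ does not decrease when $b$ is replaced by $h$. This is (3).

For (4), the identity $2/\varphi(z)=z\coth(z/2)-z$ gives
\begin{equation}\label{eq:imag}
\ell\sin\vartheta=\frac12\Big(b-\frac{b\sinh a-a\sin b}{\cosh a-\cos b}\Big).
\end{equation}
Set $a=-c$ and $u=\ell\sin\vartheta/y$. After clearing denominators, the upper bound on $u$ becomes $1+m(c)\cos b\le h\sin b/b$. As $m(c)\le h-1$, it suffices to show that
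\[
\psi(b)=h\sin b-b-(h-1)b\cos b\ge0\quad\text{on }[0,h].
\]
Now $\psi(0)=\psi(h)=0$, and $\psi'(b)=b\sin b\,\big(h-1-\tan(b/2)/b\big)$ changes sign once, from positive to negative. So $\psi\ge0$.

For the lower bound, \eqref{eq:imag} shows that the values of $\ell\sin\vartheta$ at $-c+ib$ and at $c+ib$ add up to $b$. Since $\sin sb\le sb\le b\sin sh$ for $0\le s\le1$, we have $\im\varphi(c+ib)\le b\im\varphi(c+ih)$. By (2) and \eqref{eq:top}, the value of $\ell\sin\vartheta=\ell^2\im\varphi$ at $c+ib$ is therefore at most $b(h-B(c))/2$. Hence $u\ge h-\frac h2(h-B(c))\ge B(c)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ellipse}]
Let $\tau=|t|$ and $R=|\theta|=\sqrt{\tau^2+h^2}$. We take
\[
\Omega=\alpha+i\beta,\qquad\beta=m(\tau)\,\frac{t\cdot v}h,\qquad\alpha=\sqrt{R^2-\beta^2}.
\]
This makes sense because $|\beta|\le B(\tau)<h$.

Fix $x$ with $|x|\le1$, and write $\theta\cdot x=a+ib$. Replacing $v$ by $-v$ conjugates both $\Omega$ and $\varphi(\theta\cdot x)$, so we may assume $b\ge0$. Then $|a|\le\tau$ and $b\le h$, and $b=h$ only if $x=v/h$. Use the notation above, and put
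\[a'=\sqrt{\tau^2-a^2},\qquad y'=\sqrt{1-y^2}.\]
The Cauchy--Schwarz inequality for the positive semidefinite form $\mathrm{Id}-xx^T$ gives $|t\cdot v-ab|\le a'hy'$. Thus
\begin{equation}\label{eq:beta}
\beta=m(\tau)(ay+\epsilon a'y')\quad\text{for some }\epsilon\in[-1,1].
\end{equation}

We have to prove that $\alpha\cos\vartheta\ge\ell+\beta\sin\vartheta$. Observe that
\[
\alpha^2\cos^2\vartheta-(\ell+\beta\sin\vartheta)^2=(R^2-\ell^2)\cos^2\vartheta-(\beta+\ell\sin\vartheta)^2 .
\]
By \eqref{eq:top} and Lemma \ref{lem:vertical}(2), $R^2-\ell^2\ge\delta^2+a'^2$, strictly if $b<h$. So both assertions of the lemma will follow from
\begin{equation}\label{eq:goal}
|\beta+\ell\sin\vartheta|\le\cos\vartheta\,\sqrt{\delta^2+a'^2}.
\end{equation}

\emph{Case 1: $a\ge0$.} Here $B$ and $m$ without an argument are evaluated at $a$. Put
\[
w=\frac{2B}{h+B}\in[0,1],\qquad K=m\sec\vartheta_1,\qquad\gamma=\sqrt{1-y'^2\sin^2\vartheta_1}.
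\]
By \eqref{eq:top}, $Ka=w\delta$ and $\ell_1\tan\vartheta_1=(1-w)\delta$. By Lemma \ref{lem:vertical}, $\sec\vartheta\le\gamma\sec\vartheta_1$ and $\ell\tan\vartheta\le y\ell_1\tan\vartheta_1$. Using \eqref{eq:beta} and $m(\tau)\le m$, we get
\begin{align*}
|\beta+\ell\sin\vartheta|\sec\vartheta&\le\gamma K(ay+a'y')+y(1-w)\delta\\
&=y(1-w+w\gamma)\,\delta+y'\gamma K\,a'.
\end{align*}
By Cauchy--Schwarz it is enough to show that
\begin{equation}\label{eq:case1}
y^2(1-w+w\gamma)^2+y'^2\gamma^2K^2\le1.
\end{equation}

We claim that $K^2\le1+w/2$. Indeed, $\delta^2=(a^2+h^2)/(1+e^{-2a})$, so \eqref{eq:top} and $m^2<1/3$ give
\[
K^2=\frac{4m^2\delta^2}{(h+B)^2}=\frac{w^2+m^2(2-w)^2}{1+e^{-2a}}\le\frac43\cdot\frac{1-w+w^2}{1+e^{-2a}}.
\]
If $a\le1/2$, then $1+e^{-2a}>4/3$, and so $K^2\le1$. If $a\ge1/2$, then $B\ge(h-1)\tanh\frac12>h/7$, and so $w\ge1/4$. The inequality $\frac43(1-w+w^2)\le1+w/2$ holds at $w=1/4$ and at $w=1$, hence on $[1/4,1]$ by convexity. This proves the claim.

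By convexity of the square, and because $\sin^2\vartheta_1\ge1/2$,
\[(1-w+w\gamma)^2\le1-w+w\gamma^2\le1-\tfrac12wy'^2.\]
By the claim,
\[\gamma^2K^2=y'^2m^2+y^2K^2\le1+\tfrac12wy^2.\]
Multiplying these by $y^2$ and $y'^2$ respectively and adding gives \eqref{eq:case1}.

\emph{Case 2: $a=-c<0$.} Take $u$ from Lemma \ref{lem:vertical}(4). By \eqref{eq:beta},
\[
\beta+\ell\sin\vartheta=y\big(u-m(\tau)c\big)+\epsilon y'm(\tau)a'.
\]
By Cauchy--Schwarz its square is at most $J(\tau)$, where
\[
J(s)=\big(u-m(s)c\big)^2+m(s)^2(s^2-c^2)=u^2-2uc\,m(s)+B(s)^2 .
\]
The bounds on $u$, together with \eqref{eq:top}, give
\[
J(c)=(u-B(c))^2\le\Big(\frac{h-B(c)}2\Big)^2=\delta^2\cos^2\vartheta_1 .
\]
For $s\ge c$ we have $0\le2uc\le s(h+B(s))$. Since $m'=(B'-m)/s$, inequality \eqref{eq:half} yields
\[
J'(s)=\frac{2uc\,(m-B')}s+2smB'\le(h+B)(m-B')+2smB'\le s .
\]
Integrating from $c$ to $\tau$, we obtain $J(\tau)\le\delta^2\cos^2\vartheta_1+a'^2/2$. Finally $\cos^2\vartheta\ge\cos^2\vartheta_1\ge1/2$ by parts (1) and (3) of Lemma \ref{lem:vertical}, and \eqref{eq:goal} follows.
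\end{proof}

\end{document}
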